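# Which mappings are W-mappings of proximal mappings or of projections in a larger Hilbert space?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a mapping with a fixed point, defined on an arbitrary subset of a real Hilbert space. We determine when $T$ is exactly the restriction of a $W$-mapping on a larger Hilbert space, generated by proximal mappings with a common fixed point and by weights bounded away from one. This happens if and only if $I-T$ is inverse-strongly monotone, with a constant greater than $1/2$, along all finite stationary Markov chains that satisfy a sector condition of some fixed positive angle. Dropping stationarity gives the characterization for metric projections. In the proximal case, if $T$ may be relaxed and $\theta$ is the best angle, the best bound on the weights lies between $\cos^2\theta$ and $\cos\theta$. It equals $\cos^2\theta$ when $I-T$ is strongly monotone. We also settle the linear case and show that, on general domains, no test with boundedly many points can replace the criterion.

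**MSC:** 47H09; 47H05; 47A20

**Keywords:** $W$-mapping; proximal mapping; metric projection; inverse-strongly monotone mapping; cyclic monotonicity; sector condition

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $D$ is a nonempty subset of $H$, not necessarily convex or bounded. We need the following classes of mappings.

- $A:D\to H$ is $\alpha$-inverse-strongly monotone ($\alpha$-ism) if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in D$.
- $T:D\to H$ is averaged if $I-T$ is $\alpha$-ism for some $\alpha>1/2$.
- $A:D\to H$ is $m$-cyclically monotone if $\sum_{j=1}^m\langle Ax_j,x_j-x_{j+1}\rangle\ge0$ whenever $x_j\in D$ and $x_{m+1}=x_1$.
- $S:H\to H$ is a proximal mapping if $S=(I+\partial h)^{-1}$ for a proper lower semicontinuous convex function $h$. Indicator functions give the metric projections $P_C$.

First, we recall the $W$-mapping. Given nonexpansive mappings $S_i$ with a common fixed point and weights $0<\gamma_i\le l<1$, put
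$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kS_kU_{n,k+1}+(1-\gamma_k)I,\qquad Wx=\lim_{n\to\infty}U_{n,1}x. \tag{1.1}$$

Second, we state the question. The algorithm of Tian and Jiao [1] applies three forward-backward steps and then an approximation of $W$. For constant step sizes, the underlying operator is
$$Q=W\,J_3(I-r_3A_3)\,J_2(I-r_2A_2)\,J_1(I-r_1A_1), \tag{1.2}$$
where the $J_j$ are resolvents, $A_j$ is $\alpha_j$-ism and $0<r_j<2\alpha_j$. Their corollaries specialize the resolvents to projections. Can one go in the other direction, and write a forward step, a resolvent, or all of $Q$ as one $W$-mapping of proximal mappings or of projections? And what does the bound $l$ say about the mapping obtained?

We call $T:D\to H$ **$W$-representable by proximal mappings (by projections) with bound $l<1$** if $T=W|_D$, where $W$ is generated, on some real Hilbert space $\widetilde H\supset H$, by proximal mappings (metric projections) with a common fixed point and by weights in $(0,l]$. Such a representation preserves solutions: by Lemma 2.1, $\operatorname{Fix}(T)=D\cap\bigcap_i\operatorname{Fix}(S_i)$.

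Third, we introduce the condition that answers the question. A *flow* on $D$ is a finitely supported function $c:D\times D\to[0,\infty)$, which may be read as the rates of a Markov chain. It is *balanced* if $\sum_yc(x,y)=\sum_yc(y,x)$ for all $x$, which corresponds to stationarity. For mappings $f,g$ from $D$ into a real Hilbert space, write
$$[f,g]=\sum_{x,y}c(x,y)\langle f(x),g(x)-g(y)\rangle .$$
Fix $p\in D$ and $0<\theta<\pi/2$. A flow is *$\theta$-sectorial* if
$$\bigl|[f,g]-[g,f]\bigr|\le\tan\theta\,\bigl([f,f]+[g,g]\bigr) \tag{1.3}$$
for all real functions $f,g$ vanishing at $p$. For a balanced flow, adding constants to $f$ and $g$ does not change $[f,g]$, so $p$ plays no role.

For $\alpha>0$, we say that $A:D\to H$ is **$(\alpha,\theta)$-ism** if
$$[A,I]\ge\alpha[A,A] \tag{1.4}$$
for every balanced $\theta$-sectorial flow. If $Ap=0$ and (1.4) holds for every $\theta$-sectorial flow, we say that $A$ is **totally $(\alpha,\theta)$-ism**. Testing (1.4) on symmetric flows alone gives the usual $\alpha$-ism property. Testing it on all balanced flows says that $I-\alpha A$ is the restriction of a proximal mapping, by Rockafellar's theorem [3]. Our condition lies between these two.

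Finally, we describe earlier work. Single proximal mappings were characterized by Moreau [4] and Rockafellar [3], and their compositions are usually not proximal; see Combettes [5]. Sulaver [6] studies the influence of the weights in (1.1) on descent estimates and rates. In the linear case, the numerical range of a product of orthogonal projections lies in a sector with vertex $1$ (Delyon and Delyon [7]; see also Badea and Seifert [8]), and Oikhberg [9] described the products of norm less than one. Goujon [10] uses chains of proximal mappings to approximate arbitrary nonexpansive mappings between Euclidean spaces; see also Murari, Furuya and Schönlieb [11].

We prove that a mapping $T$ with a fixed point is $W$-representable by proximal mappings (by projections) if and only if $I-T$ is (totally) $(\alpha,\theta)$-ism for some $\alpha>1/2$ and $\theta>0$. In contrast with [10, 11], the representation is exact and keeps the fixed point set. In contrast with [7–9], the condition is necessary and sufficient for nonlinear mappings, including those with Lipschitz constant one.

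Several ideas are borrowed. Inequality (1.3) is the sector condition for nonreversible Markov processes; see [12]. Testing monotone mappings against matrices of this kind goes back to stability theory [13]. Angles were related to cyclic monotonicity by Asplund [14], and nonlinear angle-bounded operators were studied by Brézis and Browder [15]. The half-turn in Step 4 below is a discrete form of a motion due to Alexander [16].

Section 2 contains the lemmas, Section 3 the main theorems, and Section 4 their consequences. Section 5 concludes.

## 2 Preliminaries

We begin with two known results.

**Lemma 2.1** [2] *In the setting of* (1.1), *the limits $U_kx=\lim_nU_{n,k}x$ exist, and $\operatorname{Fix}(W)=\bigcap_i\operatorname{Fix}(S_i)$.*

By continuity, $U_k=\gamma_kS_kU_{k+1}+(1-\gamma_k)I$.

**Lemma 2.2** [3] *Let $\Gamma\subset H\times H$ be nonempty, and suppose that $\sum_j\langle v_j,y_j-y_{j+1}\rangle\ge0$ for every finite cycle of pairs $(y_j,v_j)\in\Gamma$. Then $\Gamma$ lies in the graph of $\partial h$ for some proper lower semicontinuous convex function $h$.*

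Next we record some properties of flows. Complex Hilbert spaces are regarded as real ones, with the real part of the inner product. Put
$$\omega=\sin\theta+i\cos\theta,\qquad\text{so that}\qquad 1-e^{-i\theta}\cos\theta=\omega\sin\theta. \tag{2.1}$$
For $u=f+ig$ we have $[\omega u,u]=\sin\theta\,([f,f]+[g,g])+\cos\theta\,([f,g]-[g,f])$. Hence a flow is $\theta$-sectorial if and only if
$$[\omega u,u]\ge0\quad\text{for all }u:D\to\mathbb C\text{ with }u(p)=0. \tag{2.2}$$
Summing over coordinates extends (1.3) and (2.2) to vector-valued functions. For balanced flows,
$$[f,f]=\tfrac12\sum_{x,y}c(x,y)\|f(x)-f(y)\|^2. \tag{2.3}$$

The image $c'$ of a flow $c$ under a mapping $\varphi$ satisfies $[f,g]_{c'}=[f\circ\varphi,g\circ\varphi]_c$. Thus images of balanced $\theta$-sectorial flows are balanced and $\theta$-sectorial. Also, by (2.2) and Parseval's identity, a flow $c(j,j+s)=\mu(s)$ on $\mathbb Z_N$ is $\theta$-sectorial whenever
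$$\sum_s\mu(s)\bigl(1-\chi(s)\bigr)\in\{te^{i\phi}:t\ge0,\ |\phi|\le\theta\}\quad\text{for every character }\chi. \tag{2.4}$$

The next lemma is the standard bound for a sectorial form.

**Lemma 2.3** *For a $\theta$-sectorial flow and Hilbert-valued $f,g$ vanishing at $p$, we have $[f,f]\ge0$ and*
$$\cos\theta\,\bigl|[f,g]\bigr|\le[f,f]^{1/2}[g,g]^{1/2}.$$

*Proof* By the Cauchy–Schwarz inequality over coordinates, it suffices to treat real functions. Taking $g=0$ in (1.3) gives $[f,f]\ge0$. Write $[f,g]=s+a$ and $[g,f]=s-a$. Rescaling $f$ and $g$ in (1.3) gives $a^2\le\tan^2\theta\,[f,f][g,g]$. If $[f,f]=0$, then $s=a=0$. Otherwise replace $g$ by $g-sf/[f,f]$, which does not change $a$, to obtain $s^2+a^2\cot^2\theta\le[f,f][g,g]$. Now use $(s+a)^2\le(1+\tan^2\theta)(s^2+a^2\cot^2\theta)$. □

The following lemma removes the sector condition at the cost of one auxiliary mapping.

**Lemma 2.4** *Let $A:D\to H$ be $(\alpha,\theta)$-ism, with $Ap=0$. Then there are a complex Hilbert space $K$ and $G:D\to K$ with $Gp=0$ such that*
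$$[A,I]\ge\alpha[A,A]+[\omega G,G] \tag{2.5}$$
*for all balanced flows. If $A$ is totally $(\alpha,\theta)$-ism, $G$ can be chosen so that* (2.5) *holds for all flows. In both cases,*
$$\sin\theta\,\|Gx-Gy\|^2\le\langle Ax-Ay,x-y\rangle,\qquad x,y\in D. \tag{2.6}$$

*Proof* Inequality (2.6) follows from (2.5) for the cycle $x\to y\to x$.

Let $Z\subset D$ be finite, with $p\in Z$. Let $\mathcal C$ be the convex cone of balanced flows on $Z$, or of all flows on $Z$ in the total case. Put $L(c)=[A,I]-\alpha[A,A]$, and let $M(c)$ be the matrix of the Hermitian form $u\mapsto[\omega u,u]$ on $\mathbb C^{Z\setminus\{p\}}$. Both are linear in $c$.

By the hypothesis and (2.2), the cone $\{(L(c),M(c)):c\in\mathcal C\}$ misses the open convex cone of pairs $(t,P)$ with $t<0$ and $P$ positive definite. Separation gives $\mu\ge0$ and a positive semidefinite $\Gamma$, not both zero, such that
$$\mu L(c)\ge\operatorname{tr}(\Gamma M(c)),\qquad c\in\mathcal C.$$
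For $c\equiv1$ on $Z\times Z$, the matrix $M(c)$ is positive definite. Therefore $\mu>0$, and we may take $\mu=1$. Writing $\Gamma=\sum_ju_ju_j^*$ and $G_Zx=(u_j(x))_j$, with $G_Zp=0$, we obtain (2.5) for $c\in\mathcal C$.

Extend $G_Z$ by zero outside $Z$. By (2.6), $\sin\theta\,\|G_Zx\|^2\le\langle Ax,x-p\rangle$ for every $Z$. By Tychonoff's theorem, the net of complex Gram kernels of the $G_Z$ has a pointwise convergent subnet. The limit is a positive semidefinite kernel, hence the Gram kernel of a mapping $G$ with $Gp=0$. Each instance of (2.5) involves finitely many Gram entries and holds for all large $Z$, so it holds for $G$. □

The last lemma builds a $W$-mapping from prescribed displacements.

**Lemma 2.5** *Let $H\subset\widetilde H$ and $0<\gamma_k\le l<1$. Let $b_k:D\to\widetilde H$ satisfy $b_kp=0$ and $\sup_k\|b_kx\|<\infty$ for each $x\in D$. Suppose that*
$$[\,b_k-\gamma_{k+1}b_{k+1},\ I-b_k\,]\ge0,\qquad k\ge1, \tag{2.7}$$
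*for all balanced flows. Then $I-\gamma_1b_1$ is $W$-representable by proximal mappings, with weights $\gamma_k$. If* (2.7) *holds for all flows, one can use the projections onto the sets $C_k=\overline{\operatorname{conv}}\,(I-b_k)(D)$.*

*Proof* Put $y_k=I-b_k$ and $v_k=b_k-\gamma_{k+1}b_{k+1}$. Cycles are balanced flows, so Lemma 2.2 gives a proximal mapping $S_k$ with $S_k(y_kx+v_kx)=y_kx$ for $x\in D$. In the second case, flows with a single edge give $\langle v_kx,y_kx-y_kx'\rangle\ge0$ for all $x,x'\in D$, so $S_k=P_{C_k}$ has the same property. In particular $S_kp=p$.

For $x\in D$, set $x_k=x-\gamma_kb_kx$. Then $y_kx+v_kx=x_{k+1}$, and so $x_k=\gamma_kS_kx_{k+1}+(1-\gamma_k)x$. Comparison with (1.1) gives $\|U_{n,1}x-x_1\|\le l^n\|x-x_{n+1}\|\to0$. □

## 3 Main results

**Theorem 3.1** *Let $D\subset H$, let $A:D\to H$ satisfy $Ap=0$ for some $p\in D$, and let $0<\theta<\pi/2$.*

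(1) *If $I-A$ is $W$-representable by proximal mappings with bound $l=\cos^2\theta$, then $A$ is $(\frac1{2l},\theta)$-ism.*

(2) *If $A$ is $(\alpha,\theta)$-ism, then $I-rA$ is $W$-representable by proximal mappings for every $0<r<2\alpha$. If $r\le\alpha\cos^2\theta$, all weights can be taken equal to $\cos\theta$.*

(3) *Both statements hold with "projections" in place of "proximal mappings" and "totally ism" in place of "ism".*

*Consequently, a mapping $T:D\to H$ with $Tp=p$ is $W$-representable by proximal mappings (by projections) if and only if $I-T$ is (totally) $(\alpha,\theta)$-ism for some $\alpha>1/2$ and some $\theta\in(0,\pi/2)$.*

*Proof* We treat the two cases together, in four steps. The last assertion follows from (1)–(3) with $A=I-T$ and $r=1$.

Step 1. We prove (1) and its version for projections.

Let $W=I-A$ on $D$. Since $Wp=p$, Lemma 2.1 gives $S_kp=p$ for all $k$. Put $b_k=I-S_kU_{k+1}$. Then $\|b_kx\|\le2\|x-p\|$, $U_k=I-\gamma_kb_k$, and $A=\gamma_1b_1$ on $D$.

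Write $S_k=(I+\partial h_k)^{-1}$. The vector
$$b_kx-\gamma_{k+1}b_{k+1}x=U_{k+1}x-S_kU_{k+1}x$$
is a subgradient of $h_k$ at $x-b_kx$. Summing subgradient inequalities gives (2.7) for balanced flows. If $h_k$ is an indicator function, the function values vanish, and (2.7) holds for all flows.

Now let the flow also be $\theta$-sectorial. Put $\pi_1=1$, $\pi_k=\gamma_2\cdots\gamma_k$ and $e_k=\pi_k[b_k,b_k]\ge0$. By Lemma 2.3,
$$\pi_{k+1}[b_{k+1},b_k]\le\frac{\sqrt{\gamma_{k+1}}}{\cos\theta}\sqrt{e_ke_{k+1}}\le\frac{e_k+e_{k+1}}2 .$$
Multiplying (2.7) by $\pi_k$ therefore gives
$$\pi_k[b_k,I]-\pi_{k+1}[b_{k+1},I]\ge\tfrac12(e_k-e_{k+1}).$$
Both sides telescope. Since $\pi_k\to0$ and the $b_k$ are uniformly bounded on finite sets, we get $[b_1,I]\ge\frac12[b_1,b_1]$. Hence
$$[A,I]\ge\frac1{2\gamma_1}[A,A]\ge\frac1{2l}[A,A].$$

Step 2. We reduce (2), in both cases, to a numerical problem.

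Suppose that, for $k\ge2$, we have weights $\gamma_k>0$ with $\sup\gamma_k<1$ and bounded sequences $\sigma_k=(s_k,t_k)\in\mathbb R^2$ and $w_k\in\mathbb C$ such that $\gamma_2s_2>r$ and
$$\begin{gathered}\lambda_k:=s_k-\gamma_{k+1}s_{k+1}\ge0,\qquad \langle\sigma_k-\gamma_{k+1}\sigma_{k+1},\sigma_k\rangle=\alpha\lambda_k,\\ (w_k-\gamma_{k+1}w_{k+1})\,\overline{w_k}=\lambda_k\omega .\end{gathered} \tag{3.1}$$
Set $\sigma_1=(\gamma_2s_2,0)$, $w_1=0$ and $\gamma_1=r/(\gamma_2s_2)<1$. Then (3.1) also holds for $k=1$, with $\lambda_1=0$.

Take $G$ from Lemma 2.4, identify $H$ with the first summand of $\widetilde H=H\oplus H\oplus K$, and define
$$b_kx=(s_kAx,\ t_kAx,\ w_kGx). \tag{3.2}$$
By (3.1),
$$[\,b_k-\gamma_{k+1}b_{k+1},\,I-b_k\,]=\lambda_k\bigl([A,I]-\alpha[A,A]-[\omega G,G]\bigr).$$
This is nonnegative for all balanced flows, and for all flows in the total case. Since $\gamma_1b_1=rA$, Lemma 2.5 gives the required representation.

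Step 3. We find a stationary solution of (3.1).

For $0<s\le\alpha$, put
$$\gamma_k=\cos\theta,\qquad\sigma_k=\bigl(s,\sqrt{s(\alpha-s)}\bigr),\qquad w_k=we^{-ik\theta},\qquad w=\Bigl(\frac{(1-\cos\theta)s}{\sin\theta}\Bigr)^{1/2}. \tag{3.3}$$
Then $\lambda_k=(1-\cos\theta)s$ and $\|\sigma_k\|^2=\alpha s$, and (3.1) follows from (2.1). If $r\le\alpha\cos^2\theta$, take $s=r/\cos^2\theta$. Step 2 applies and gives $\gamma_1=\cos\theta$.

Step 4. We reach every $r<2\alpha$ by changing finitely many terms of (3.3).

Choose $s\in(0,\alpha)$ so small that $\rho=\sqrt{\alpha(\alpha-s)}$ satisfies $\alpha+\rho>r$. With $o=(\alpha,0)$, the vector $\sigma_k$ in (3.3) equals $o+\rho(\cos\phi,\sin\phi)$ for some $\phi\in(0,\pi)$. Choose $N\ge3$ such that
$$\alpha+\rho\cos^N(\phi/N)>r,\qquad \alpha\pi/N<w^2\sin\theta .$$

Keep $\sigma_k$, $w_k$ and $\gamma_{k+1}$ from (3.3) for $k\ge N+1$, and put $\gamma_2=\dots=\gamma_{N+1}=\gamma$. For $k=N,\dots,2$, let $\sigma_k$ be the orthogonal projection of $\gamma\sigma_{k+1}$ onto the line through $o$ with polar angle $\phi_k=(k-1)\phi/N$. Then $\langle\sigma_k-\gamma\sigma_{k+1},\sigma_k-o\rangle=0$, which is the second relation in (3.1).

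For $\gamma=1$ we would have $\sigma_k=o+\rho\cos^{N+1-k}(\phi/N)(\cos\phi_k,\sin\phi_k)$, and thus
$$s_2=\alpha+\rho\cos^N(\phi/N),\qquad\lambda_k=\rho\cos^{N-k}(\phi/N)\sin(\phi/N)\sin\phi_k\in(0,\alpha\pi/N).$$
By continuity, we can fix $\gamma<1$ such that
$$\gamma s_2>r,\qquad0<\lambda_k<\gamma^{2N}w^2\sin\theta\quad(2\le k\le N).$$

It remains to define $w_N,\dots,w_2$. We do so by descending induction, keeping $|w_k|\ge\gamma|w_{k+1}|$. Put $u=\gamma w_{k+1}$. Then $|u|\ge\gamma^Nw$, so $\varepsilon=\lambda_k/|u|^2<\sin\theta$. Hence the equation
$$a^2-a=\varepsilon\sin\theta-\varepsilon^2\cos^2\theta$$
has a root $a\ge1$. The number $\xi=a+i\varepsilon\cos\theta$ satisfies $(\xi-1)\overline\xi=\varepsilon\omega$ and $|\xi|\ge1$. Thus $w_k=\xi u$ satisfies the third relation in (3.1), and Step 2 completes the proof. □

**Remark** In Step 3, let $R$ be the isometry of $\widetilde H$ that multiplies the third component by $e^{-i\theta}$. Then $b_{k+1}=Rb_k$ for $k\ge2$. One can therefore take $S_1=P_H$ and $S_k=R^{k-2}S_2R^{2-k}$, so that the rest of the family consists of rotated copies of a single proximal mapping or projection.

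We now ask how small the weights can be. Let $\theta(A)$ be the supremum of the angles $\theta$ such that $A$ is $(\alpha,\theta)$-ism for some $\alpha>0$. Let $l(A)$ be the infimum of the bounds $l$ with which $I-rA$ is $W$-representable by proximal mappings for some $r>0$. If the respective sets are empty, put $\theta(A)=0$ and $l(A)=1$.

**Theorem 3.2** *Let $A:D\to H$ have a zero. Then*
$$\cos^2\theta(A)\le l(A)\le\cos\theta(A).$$
*If $A$ is strongly monotone, then $l(A)=\cos^2\theta(A)$.*

*Proof* The two inequalities follow from Theorem 3.1. Let $A$ be strongly monotone and $(\alpha,\theta)$-ism, and let $\cos^2\theta<\gamma<1$. We construct a representation with all weights equal to $\gamma$. We may assume that $p=0$. All flows in this proof are balanced.

By strong monotonicity and (2.3), $\alpha[A,A]\ge2\eta[I,I]$ for some $\eta>0$. Put $B=A-\eta I$ and take $G$ from Lemma 2.4. Since $A$ is Lipschitz, so are $B$ and, by (2.6), $G$. Thus there is $M>0$ such that
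$$[B,I]-[\omega G,G]\ge\eta[I,I],\qquad[B,B]\le M[I,I],\qquad[G,G]\le M[I,I].$$

Let $n\ge3$, $0<\varepsilon\le1/2$ and $0<\delta\le1/(2M)$. For $2\le k\le n$, put
$$\varepsilon_k=\varepsilon\gamma^{n-k},\qquad w_k=\sqrt{\varepsilon\delta}\,\Bigl(\frac{\gamma e^{i\theta}}{\cos\theta}\Bigr)^{n-k}.$$
Set $s_n=0$ and, for $2\le k<n$,
$$\lambda_k=\frac{|w_k|^2\sin\theta}{1-\varepsilon_k},\qquad s_k=\gamma s_{k+1}+\lambda_k .$$
In $\widetilde H=H\oplus K$, define
$$b_1=\bigl(\gamma(s_2B+\varepsilon_2I),0\bigr),\qquad b_k=(s_kB+\varepsilon_kI,\ w_kG)\quad(2\le k\le n),\qquad b_k=0\quad(k>n).$$

The left side of (2.7) vanishes for $k=1$ and for $k>n$. For $k=n$, it equals $\varepsilon(1-\varepsilon)[I,I]-\varepsilon\delta[G,G]\ge0$. For $2\le k<n$, by (2.1), it equals
$$\lambda_k(1-\varepsilon_k)\bigl([B,I]-[\omega G,G]\bigr)-\lambda_ks_k[B,B]\ \ge\ \lambda_k\Bigl(\frac\eta2-Ms_k\Bigr)[I,I].$$
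Moreover,
$$\frac{s_2}{\varepsilon_2}\ge\frac{\lambda_2}{\varepsilon_2}\ge\delta\sin\theta\,\Bigl(\frac\gamma{\cos^2\theta}\Bigr)^{n-2}.$$

Start with $\delta=1/(2M)$, and choose $n$ so that the last expression is at least $1/\eta$. Next choose $\varepsilon$ so small that $s_k\le\eta/(2M)$ for $2\le k\le n$. The $s_k$ are proportional to $\delta$, so we can decrease $\delta$ until $\varepsilon_2=\eta s_2$. Then (2.7) holds and $b_1=\gamma s_2A$. By Lemma 2.5, $I-\gamma^2s_2A$ is $W$-representable with bound $\gamma$. □

## 4 Further theorems

Call $T$ *sectorially averaged* if $I-T$ is $(\alpha,\theta)$-ism for some $\alpha>1/2$ and $\theta>0$. No fixed point is needed for this definition. We first return to the operator (1.2).

**Theorem 4.1** *Compositions of sectorially averaged mappings are sectorially averaged. In particular, suppose that in* (1.2) *the $J_j$ and the generators of $W$ are proximal mappings on $H$, and the $A_j$ are gradients of convex functions on $H$. If $Q$ has a fixed point, then $Q$ is $W$-representable by proximal mappings.*

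*Proof* Let $I-T_1$ and $I-T_2$ be $(\alpha,\theta)$-ism with $\alpha>1/2$. Decrease $\theta$ so that $\beta=\alpha-\frac12-\frac12\tan\theta>0$. Put $f=I-T_1$ and $g=(I-T_2)T_1$. Applying (1.4) to a balanced $\theta$-sectorial flow and to its image under $T_1$ gives
$$[f,I]\ge\alpha[f,f],\qquad[g,I-f]\ge\alpha[g,g].$$
Adding these and using (1.3) and (2.3), we obtain
$$[f+g,I]\ge\tfrac12[f+g,f+g]+\beta\bigl([f,f]+[g,g]\bigr)\ge\tfrac{1+\beta}2[f+g,f+g].$$
Since $f+g=I-T_2T_1$, the first assertion follows.

For a proximal mapping $J$, the subgradient inequality shows that $I-J$ is $(1,\theta)$-ism for every $\theta$. If $A_j=\nabla g_j$, then [17, Theorem 18.15] gives
$$\langle A_jx,x-y\rangle\ge g_j(x)-g_j(y)+\tfrac{\alpha_j}2\|A_jx-A_jy\|^2.$$
Hence $r_jA_j$ is $(\alpha_j/r_j,\theta)$-ism, and $\alpha_j/r_j>1/2$. Finally, $W$ is sectorially averaged by Theorem 3.1(1). So is $Q$, and Theorem 3.1 applies. □

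For linear mappings the criterion reduces to the classical sector condition. This gives a converse, for $W$-mappings, to the results of [7, 8].

**Theorem 4.2** *Let $T:H\to H$ be bounded and linear, and let $A=I-T$. The following are equivalent.*

(1) *$T$ is $W$-representable by proximal mappings.*

(2) *$T$ is $W$-representable by orthogonal projections onto closed linear subspaces.*

(3) *$T$ is averaged, and there is $\kappa>0$ such that*
$$|\langle Ax,y\rangle-\langle Ay,x\rangle|\le\kappa\bigl(\langle Ax,x\rangle+\langle Ay,y\rangle\bigr),\qquad x,y\in H.$$

*Proof* Clearly (2) implies (1).

Assume (1). Then $A$ is $(\alpha,\theta)$-ism with $\alpha>1/2$, so $T$ is averaged. To prove the inequality, we may assume that $0,x,y$ are distinct. Give the cycle $0\to x\to y\to0$ the rate $1+\varepsilon$ and the reversed cycle the rate $1-\varepsilon$, where $\varepsilon=\pm\min\{1,\tan\theta\}$. For real $f,g$ vanishing at $0$,
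$$[f,g]=f_xg_x+f_yg_y+(f_x-f_y)(g_x-g_y)+\varepsilon(f_yg_x-f_xg_y),$$
where $f_x=f(x)$. So this balanced flow is $\theta$-sectorial. The inequality $[A,I]\ge0$, together with $\langle A(x-y),x-y\rangle\le2\langle Ax,x\rangle+2\langle Ay,y\rangle$, gives (3) with $\kappa=3/|\varepsilon|$.

Assume (3). Let $A$ be $\alpha$-ism and $1/2<\beta<\alpha$. Split the bilinear form $\langle Ax,y\rangle-\beta\langle Ax,Ay\rangle$ into its symmetric part $s$ and its skew part $a$. Since $s(x,x)\ge(1-\beta/\alpha)\langle Ax,x\rangle$, for small $\theta>0$ we have
$$2|a(x,y)|\le\cot\theta\,\bigl(s(x,x)+s(y,y)\bigr).$$
This says that the Hermitian kernel $s/\sin\theta-ia/\cos\theta$ is positive semidefinite. It is therefore the Gram kernel of a real-linear mapping $G$ into a complex Hilbert space, whose inner product we take to be linear in the first variable. For this $G$, (2.5) holds with $\beta$ in place of $\alpha$, with equality for every flow. Apply Steps 2–4 with $r=1$. The mappings (3.2) are linear, so the sets $C_k$ in Lemma 2.5 are closed subspaces. □

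**Examples** (a) On complex $\ell^2$, regarded as a real space, the operator $(x_n)\mapsto(ix_n/n)$ is maximal monotone. For its resolvent $J$, the operator $I-J$ multiplies the $n$th coordinate by $(1+in)/(1+n^2)$, so condition (3) fails. Thus a general resolvent in (1.2) need not be $W$-representable.

(b) The proximal mapping $T$ of $|\cdot|$ on $\mathbb R$ is $W$-representable by proximal mappings, by Theorem 3.1. It is not $W$-representable by projections. Indeed, $A=I-T$ satisfies $A(1)=A(2)=1$, so (2.6) forces $G(1)=G(2)$. Then (2.5), for the single edge $1\to2$, would read $-1\ge0$.

The next theorem gives a concrete meaning to the bound $l$.

**Theorem 4.3** *Let $m\ge3$ and $0<l<1$. The mapping $I-W$ is $m$-cyclically monotone for every $W$-mapping, on every real Hilbert space, generated by proximal mappings with a common fixed point and weights in $(0,l]$ if and only if $l\le\sin^2(\pi/m)$.*

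*Proof* By (2.4), a cycle of length $m$ is $\theta$-sectorial for $\theta=\pi/2-\pi/m$. Sufficiency follows from Theorem 3.1(1).

If $l>\sin^2(\pi/m)$, choose $\psi\in(\pi/m,\pi/2)$ with $\sin^2\psi<l$, and let $Ax=e^{i\psi}x$ on $\mathbb C$. For $\theta<\pi/2-\psi$, we can write $e^{i\psi}=a\omega+b$ with $a,b>0$. By (2.2), $A$ is $(b,\theta)$-ism. Since $A$ is strongly monotone, Theorem 3.2 gives a $W$-mapping with weights at most $l$ such that $I-W=rA$ on $\mathbb C$ for some $r>0$. For $x_j=e^{2\pi ij/m}$, however,
$$\langle Ax_j,x_j-x_{j+1}\rangle=\cos\psi-\cos(\psi-2\pi/m)<0.\qquad\square$$

Three points suffice in the linear case. In general, no bounded number does. The proof uses random Cayley graphs, as in Alon and Roichman [18].

**Theorem 4.4** *For every $m\ge2$, there are a countable set $D\subset\ell^2$ and a mapping $T:D\to\ell^2$ with a fixed point such that $T$ agrees with some proximal mapping on each $m$-point subset of $D$, but $T$ is not $W$-representable by proximal mappings.*

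*Proof* Fix $n\ge2$. For a large prime $N$, choose $q=\lceil\log^2N\rceil$ independent uniform elements $s_1,\dots,s_q$ of $\mathbb Z_N$. The probability that some nonempty sum of at most $m$ of them, with repetitions allowed, is zero is at most $mq^m/N$. By Hoeffding's inequality, the probability that $|q^{-1}\sum_j\chi(s_j)|>1/n$ for some nontrivial character $\chi$ is at most $4Ne^{-q/(4n^2)}$. Both bounds tend to zero as $N\to\infty$. Fix $N=N_n$ and a choice for which neither event occurs, and put $\Sigma_n=\{s_1,\dots,s_q\}$.

Let $D$ consist of $0$ and orthonormal vectors $e_{n,j}$, where $n\ge2$ and $j\in\mathbb Z_{N_n}$. Put $T=I-A$, where $A0=0$ and
$$Ae_{n,j}=\varepsilon_n\Bigl(me_{n,j}+(m+1)\sum_{s\in\Sigma_n}e_{n,j+s}\Bigr).$$
Here $\varepsilon_n>0$ is so small that $2m\|Ae_{n,j}\|^2\le\varepsilon_n$. For $y\in D\setminus\{e_{n,j}\}$, the number $\langle Ae_{n,j},e_{n,j}-y\rangle$ equals $-\varepsilon_n$ if $y=e_{n,j+s}$ with $s\in\Sigma_n$, and $m\varepsilon_n$ otherwise.

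Consider a cycle through at least two and at most $m$ distinct points. In each block $n$ that it visits, some step has the value $m\varepsilon_n$, because either the cycle leaves the block or its increments sum to zero. So the block contributes at least $\varepsilon_n$ to $[A,I]$. By (2.3), $[A,A]\le2\sum\|Ax\|^2$, summed over the cycle, and the block contributes at most $\varepsilon_n$ to this bound. Hence $[A,T]\ge0$. Every cycle in an $m$-point set splits into such cycles, so Lemma 2.2 proves the first assertion.

On the other hand, consider the balanced flow with one unit on each edge $e_{n,j}\to e_{n,j+s_k}$, for $j\in\mathbb Z_{N_n}$ and $1\le k\le q$. It has $[A,I]<0$, and it is $\arcsin(1/n)$-sectorial by (2.4). Since $n$ is arbitrary, Theorem 3.1 excludes a representation. □

## 5 Conclusion

For mappings with a fixed point, restrictions of $W$-mappings of proximal mappings are characterized by the inequality $[A,I]\ge\alpha[A,A]$, with $A=I-T$ and $\alpha>1/2$, tested on balanced sectorial flows. Testing it on all sectorial flows characterizes the case of projections. The usual assumption $\gamma_i\le l<1$ thus has a geometric meaning: it limits how far $I-W$ can be from cyclic monotonicity.

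The larger space in our construction may be infinite-dimensional even when $H$ is not. We have determined the best bound $l(A)$ exactly for strongly monotone $A$. In general we have only located it between $\cos^2\theta(A)$ and $\cos\theta(A)$, which determines $1-l(A)$ within a factor of two.
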